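# Optimal Size-Independent Guarantees for Targeted Activation Under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The targeted activation probability maximization problem of Zhang, Guo, Yang, and Wu asks for $k$ intermediate users who make a target as likely as possible to be activated. Suppose that the incoming weights of each user sum to at most one and that the optimum is at least a constant $q$. We determine what probability can be guaranteed in polynomial time, independently of $k$ and of the network size. The lower bounds assume the Small-Set Expansion Hypothesis and NP ⊄ BPP. In the Targeted Linear Threshold (TLT) model, no positive constant can be guaranteed, even for $q=0.99$. In the Targeted Independent Cascade (TIC) model, a randomized algorithm, polynomial for each fixed $q\le1/2$, attains $\exp(-O(\ln^2(1/q)))$. This is optimal as $q\to0$, up to the constant in the exponent. The same rate is attainable and optimal in the TLT model if $(1+q)k$ users may be selected.**

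***Index Terms*—Online social networks, targeted activation probability, hardness of approximation, semidefinite programming.**

## I. Introduction

A message in a social network often has to reach one particular person through a chain of acquaintances. Zhang *et al.* [1] formalized this task as the Targeted Activation Probability Maximization (TAPM) problem, under targeted versions of the two diffusion models of [2]. Their algorithms extend a maximum probability path greedily and have data-dependent ratios. They asked for a better guarantee, and for a submodular upper bound in the TLT model.

Consider a platform that is told that some list of $k$ users reaches the target with probability 0.99. Can it find a list that succeeds with some fixed positive probability, however large the network is?

The TLT model looks like the easier case. Its objective is supermodular and bounds the TIC objective from above, and [1] uses it as a subroutine for the TIC model. For our question the order is the reverse. Our contributions follow. All of them concern networks whose incoming weights sum to at most one at each node, as in [1].

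1) Under the Small-Set Expansion Hypothesis (SSEH), it is NP-hard in the TLT model to distinguish an optimum of at least $1-\zeta$ from an optimum of at most $\zeta$, for every fixed $\zeta\in(0,1/2)$ (Theorem 1).
2) Under SSEH, for every small fixed $q$ and in both models, it is NP-hard to distinguish an optimum of at least $q$ from one of at most $\exp(-\Omega(\ln^2(1/q)))$. This holds even if the budget is doubled in the second case (Theorem 2).
3) For each fixed $q\le 1/2$, if the optimum is at least $q$, a randomized polynomial-time algorithm attains $\exp(-O(\ln^2(1/q)))$. It uses $(1+q)k$ users in the TLT model (Theorem 3) and only $k$ users in the TIC model (Theorem 4).

Section II discusses earlier work. Section III gives the models and the lower bounds, and Section IV gives the algorithms. Section V draws the consequences for [1], and Section VI concludes. Table I collects the main notation.

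TABLE I. MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $n,\ k$ | number of nodes and budget |
| $P(v,u)=w_{uv}$ | probability of the backward step $v\to u$ |
| $\gamma,\ w(\gamma)$ | a simple path of steps from $t$ to $s$, and its probability |
| $f,\ h$ | the TLT and TIC objectives |
| $\mathrm{OPT}_k$ | the optimum with budget $k$ |
| $q$ | a promised lower bound on $\mathrm{OPT}_k$ |

## II. Related Work

### A. Influence Maximization

Classical influence maximization [2] is monotone and submodular, so the greedy algorithm has ratio $1-1/e$ [3]. For non-submodular objectives, the sandwich strategy [4] optimizes submodular bounds instead. Its ratio depends on how tight those bounds are on the input.

### B. Targeted Influence Maximization

Yang *et al.* [5] introduced active friending and solved it on a tree approximation. Chen *et al.* [6] treated acyclic networks. On general networks, the maximization guarantees of [1] and [7] are data-dependent. Tong *et al.* [8] gave an $O(\sqrt n)$-approximation for a minimization version, with a small loss in probability. For the related problem of adding edges to raise two-terminal reliability, Ke *et al.* [9] ruled out an approximation scheme unless P = NP.

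### C. Small-Set Expansion

SSEH is due to Raghavendra and Steurer [10], and our reductions start from its amplified form in [11]. The closest algorithmic work is by Raghavendra, Steurer, and Tetali [12]. They approximate the spectral profile of an undirected graph within a logarithmic factor, with a constant-factor loss in size. We need to handle directed walks of unbounded length, self-avoidance or percolation, and, for TIC, an exact budget.

Ghoshal and Lee [13] studied densest subhypergraphs with a linear budget. Their SSEH lower bound can be tuned to the same shape as our Theorem 2, but it concerns general hyperedges rather than the paths of a network. The ratio of their algorithm decays exponentially with the hyperedge size.

We borrow several techniques. Lemma 2 uses the spectral profile argument of [14]. Lemma 3 is a directed analogue of Maz'ya's capacitary inequality [15], proved by the Donsker–Varadhan change of measure [16]. Lemma 5 is global correlation rounding [17], [18] in a Lovász–Schrijver lift [19]. The rounding follows the idea of orthogonal separators [20] and is analyzed by standard Gaussian chaining.

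## III. System Model and Definitions

### A. Targeted Activation Probability Maximization Problem

The input is a directed graph with rational weights $w_{uv}\ge0$ satisfying $\sum_u w_{uv}\le1$, a start node, a target $t$, and a budget $k\ge1$. The start node and its out-neighbors are initially active, and $t$ is not. We select a set $I$ of at most $k$ other nodes, and only nodes of $I\cup\{t\}$ can become active.

We merge the initially active nodes into one node $s$. Parallel weights are added in the TLT model and combined as $1-\prod(1-w)$ in the TIC model. Conversely, a network with a single active node $s$ takes the form of [1] after we add a start node whose only out-neighbor is $s$. Loops, edges entering $s$, and edges leaving $t$ are irrelevant and are deleted.

### B. Diffusion Models

The *backward walk* starts at $t$, takes the *step* $v\to u$ with probability $P(v,u)=w_{uv}$, and stops with the remaining probability. A *path* $\gamma$ is a simple path of steps from $t$ to $s$. The walk traces it with probability $w(\gamma)$, the product of its weights. Hence $\sum_\gamma w(\gamma)\le1$. A path is *inside* $I$ if its intermediate nodes belong to $I$. We use the live-edge forms of the models [1, Lemmas 1 and 5].

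*1) Targeted Linear Threshold Model:* The objective $f(I)$ is the sum of $w(\gamma)$ over the paths inside $I$.

*2) Targeted Independent Cascade Model:* Each step $v\to u$ is *live* independently with probability $P(v,u)$. The objective $h(I)$ is the probability that some path inside $I$ is live. The union bound gives $h\le f$.

### C. Hardness

For the random walk on a weighted undirected graph, let $\pi$ be the stationary measure. Let $\Phi(S)$ be the probability that a stationary step leaves $S$, given that it starts in $S$. SSEH says that for each $a>0$ there is $b>0$ for which it is NP-hard to distinguish two cases: some set of measure $b$ has $\Phi\le a$, or all such sets have $\Phi\ge1-a$.

*Lemma 1 ([11, Theorem 3.5]):* Assume SSEH. For every integer $r\ge2$, every $\varepsilon>0$ small enough in terms of $r$, and every $\delta_0>0$, the following cases are NP-hard to distinguish.

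- Yes: some set $B$ has $\pi(B)=1/r$ and $\Phi(B)\le2\varepsilon$.
- No: every set $S$ has $\Phi(S)\ge\Phi_{\mathcal N}(\pi(S))-\delta_0/\pi(S)$.

Here $\Phi_{\mathcal N}(x)=\Pr[Z'<\tau\mid Z\ge\tau]$, where $Z,Z'$ are standard Gaussians with correlation $1-\varepsilon/2$ and $\Pr[Z\ge\tau]=x$.

In this section, norms and inner products are taken with respect to $\pi$. For a reversible kernel $A$ with stationary step $(X,X')$, write
$$\mathcal E(F)=\|F\|^2-\langle F,AF\rangle=\tfrac12\mathbb E(F(X)-F(X'))^2 .$$

*Lemma 2:* Assume SSEH. There is an absolute constant $C_0$ with the following property. Fix a large $r$ and any $\delta>0$, and put $\eta=C_0/\ln r$. The input is a reversible positive semidefinite kernel $A$ on a set $\Omega$, with all entries at most $\delta$, and an integer $N$ such that
$$N\pi(S)\le|S|\le N(\pi(S)+\delta)\quad\text{for all }S\subseteq\Omega. \tag{1}$$
Then the following cases are NP-hard to distinguish.

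- Yes: some set $B$ has $\pi(B)=1/r$ and $\Phi(B)\le\eta$.
- No: $\mathcal E(F)\ge\|F\|^2/4-\delta$ for every $F:\Omega\to[0,1]$ whose support has measure at most $1/(8\sqrt r)$.

*Proof:* Apply Lemma 1 with $\varepsilon\le1/\ln r$. Let $A_0$ be the walk that stays put with probability $1/2$, and let $\mathcal E_0$ be its form.

Consider the No case. If $x\le r^{-1/2}$, then $\tau=\Omega(\sqrt{\ln r})$. Given $Z\ge\tau$, we have $Z\le\tau+\sqrt\varepsilon$ with probability at least $1-e^{-\tau\sqrt\varepsilon}$. In that event $Z'<\tau$ with constant probability. Thus, for $\varphi=c\sqrt{\varepsilon\ln r}\le1$ with $c$ absolute, every $S$ of measure at most $r^{-1/2}$ satisfies
$$\Pr[X\in S,\ X'\notin S]\ge\varphi\pi(S)-\delta_0 .$$
Let $G$ be $[0,1]$-valued, with support of measure at most $r^{-1/2}$. Integrating over the level sets of $G^2$ and using Cauchy–Schwarz gives
$$\varphi\|G\|^2-\delta_0\le\tfrac12\mathbb E|G(X)^2-G(X')^2|\le\sqrt{2\mathcal E_0(G)}\,\|G\|\le\frac{\mathcal E_0(G)}\varphi+\frac\varphi2\|G\|^2 .$$
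So $\mathcal E_0(G)\ge\lambda\|G\|^2-\delta_0$, where $\lambda=\varphi^2/2$.

For any $[0,1]$-valued $F$, take $G=(F-\sqrt r\|F\|_1)_+$. Markov's inequality bounds its support. Also $\mathcal E_0(F)\ge\mathcal E_0(G)$ and $\|G\|^2\ge\|F\|^2-2\sqrt r\|F\|_1^2$. Therefore
$$\|A_0F\|^2\le\langle F,A_0F\rangle\le(1-\lambda)\|F\|^2+2\lambda\sqrt r\|F\|_1^2+\delta_0 .$$
Put $T=\lceil1/\lambda\rceil$, $A=A_0^{2T}$, and $\delta_0=\lambda\delta$. Iterating $T$ times gives
$$\langle F,AF\rangle\le\tfrac12\|F\|^2+2\sqrt r\|F\|_1^2+\delta. \tag{2}$$
In the Yes case, $A$ has $\Phi(B)\le2T\varepsilon\le\eta$.

Finally, let $n_0$ be the number of states and $N=\lceil n_0(2+1/\delta)/\delta\rceil$. Replace each state $v$ by $\lceil N\pi(v)\rceil+\lceil1/\delta\rceil$ copies, and let a step to $v$ choose a uniform copy. The entries are now at most $\delta$. There are at most $(1+\delta)N$ copies, each of measure at most $1/N$, which gives (1). The new quadratic form is the old one applied to the average of $F$ over copies. Hence semidefiniteness and (2) persist. The No case follows from (2) and $\|F\|_1^2\le\pi(\operatorname{supp}F)\|F\|^2$. ■

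In the first reduction, the budget covers almost the whole network. The difficulty is to decide which few users to leave out.

*Theorem 1:* Assume SSEH. For every fixed $\zeta\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{OPT}_k\ge1-\zeta$ from $\mathrm{OPT}_k\le\zeta$ in the TLT model.

*Proof:* Use Lemma 2, choosing $r$ large and then $\delta$ small. Let $A'=(1-\eta)A+\eta\Pi$, where $\Pi$ resamples from $\pi$. Put $\kappa=\sqrt\eta/r$.

The nodes are $\Omega\cup\{s,t\}$. From $t$ the walk steps into $\Omega$ according to $\pi$. From $\Omega$ it steps to $s$ with probability $\kappa$ and otherwise follows $A'$. The budget is $k=|\Omega|-\lceil N/r\rceil$.

In the Yes case, $I=\Omega\setminus B$ is feasible by (1). The walk follows the stationary chain $A'$ for an independent geometric time of mean $1/\kappa$. A given step enters $B$ from outside with probability at most $2\eta/r$. Two given positions coincide with probability at most $\delta$. Hence
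$$f(I)\ge1-1/r-2\sqrt\eta-\delta/\kappa^2\ge1-\zeta .$$

In the No case, let $I\subseteq\Omega$ be feasible and nonempty. By (1), $\pi(\Omega\setminus I)\ge1/(2r)$. Let $\lambda$ be the Perron eigenvalue of $A'$ restricted to $I$. Let $F\ge0$ be a corresponding eigenfunction, extended by zero and scaled to have mean one. Then
$$1-\lambda=\frac{(1-\eta)\mathcal E(F)+\eta\operatorname{Var}F}{1+\operatorname{Var}F}.$$
If $\operatorname{Var}F\ge1/(32\sqrt r)$, this is at least $\eta/(33\sqrt r)\ge1/r$.

Otherwise, put $G=(1/2-F)_+$. By Chebyshev's inequality, its support has measure at most $1/(8\sqrt r)$. Since $G=1/2$ outside $I$, we have $\|G\|^2\ge1/(8r)$. So $\mathcal E(F)\ge\mathcal E(G)\ge1/(32r)-\delta\ge1/(64r)$.

In both cases $1-\lambda\ge1/(256r)$. The first $j+1$ positions of the chain lie in $I$ with probability at most $\lambda^j$. Thus $f(I)\le\kappa\sum_{j\ge0}\lambda^j\le256\sqrt\eta\le\zeta$. ■

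*Theorem 2:* Assume SSEH. There is $c>0$ such that, for every sufficiently small fixed $q>0$, it is NP-hard to distinguish
$$\mathrm{OPT}_k\ge q\qquad\text{from}\qquad\mathrm{OPT}_{2k}\le\exp(-c\ln^2(1/q)).$$
This holds in both models, even on acyclic networks.

*Proof:* Use Lemma 2 with $\delta$ small in terms of $r$, and put $L=\lceil\ln^2r\rceil$. Take copies $\Omega_0,\dots,\Omega_L$ of $\Omega$. The walk steps from $t$ into $\Omega_0$ according to $\pi$, from each layer to the next according to $A$, and from $\Omega_L$ to $s$ with probability one. Let $k=(L+1)\lfloor2N/r\rfloor$.

In the No case, a set $I$ of at most $2k$ nodes has measure at most $4(L+1)/r\le1/(8\sqrt r)$ in each layer. Let $F_i(v)$ be the probability that the walk from $v\in\Omega_i$, including $v$, stays in $I$ until it reaches $s$. Then
$$\|F_i\|^2\le\|AF_{i+1}\|^2\le\langle F_{i+1},AF_{i+1}\rangle\le\tfrac34\|F_{i+1}\|^2+\delta .$$
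So $h(I)\le f(I)\le\|F_0\|\le((3/4)^L+4\delta)^{1/2}=\exp(-\Omega(\ln^2r))$.

In the Yes case, let $I$ consist of $B$ in every layer. The restriction $A_B$ is positive semidefinite, so Jensen's inequality gives
$$f(I)=\langle1_B,A_B^L1_B\rangle\ge(1-\eta)^L/r=r^{-O(1)} .$$

To bound $h(I)$, condition on a path $t=v_{-1},v_0,\dots,v_L,s$ being live. Let $n_i$ be the expected number of live routes from $v_i$ to $s$, so that $n_L=1$. Such a route may start with the step to $v_{i+1}$, may leave the path until $s$, or may first return to it at some $v_j$. The expected number of live detours from $v_i$ to $v_j$ is at most $\delta$, and they are independent of the later layers. Hence
$$n_{i+1}\le n_i\le n_{i+1}+1+\delta\sum_{j>i}n_j .$$
For $\delta(L+1)^2\le1/2$, this gives $n_{-1}\le2(L+2)$. The number $Z$ of live paths inside $I$ therefore satisfies $\mathbb EZ^2\le2(L+2)\mathbb EZ$. Thus $h(I)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge f(I)/(2L+4)\ge r^{-C}$ for an absolute constant $C$. Take $r=\lfloor q^{-1/C}\rfloor$. ■

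## IV. Our Proposed Approximation Scheme

We solve a slightly more general problem that serves both models. Fix $q\in(0,1/2]$ and put $K=\ln(e/q)$. Constants in $O(\cdot)$ are absolute.

### A. Targeted Linear Threshold

*Definition 1:* A *path instance* consists of a network, a budget $k\ge1$, a set $V_0\supseteq\{s,t\}$ of *free* nodes, and a polynomial-time sampler. The sampler outputs each path $\gamma$ with probability $\mu(\gamma)\le w(\gamma)$ and otherwise fails. Nodes outside $V_0$ are *paid*. We write $\mu(I)$ for the mass of the paths inside $I\cup V_0$. It is promised that $\mu(I^*)\ge q$ for some set $I^*$ of at most $k$ paid nodes.

The plan is to assign vectors to nodes so that they change direction substantially only $O(K)$ times along many paths, however long those paths are. Each change costs a factor $e^{-O(K)}$ in the rounding.

In this subsection only, we multiply $P$ by $1-1/n$. The walk then traces $\gamma$ with probability $P(\gamma)\ge\mu(\gamma)/e$. Let $m(v)$ be its expected number of visits to $v$, and discard nodes with $m(v)=0$. We have $m(v)\le n$, $m(t)=1$, and $m(s)\le1$. Writing $PH(v)=\sum_uP(v,u)H(u)$, every function $H$ satisfies
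$$\sum_v m(v)\,(H(v)-PH(v))=H(t). \tag{3}$$

Let $Q$ be $\mu$ conditioned on the paths inside $I^*\cup V_0$, so that $Q(\gamma)\le e^KP(\gamma)$. Put $\nu(v)=Q(v\in\gamma)$ and $\rho(v)=\nu(v)/m(v)\le e^K$. For $j\in\mathbb Z$, define
$$U_j=\{\rho\ge16^{j+1}\},\qquad Z_j=\{\rho<16^j\}.$$
Let $H_j(v)$ be the probability that the walk from $v$ visits $U_j$ before it visits $Z_j$ or stops. Put $c_j=H_j-PH_j$.

*Lemma 3:* $\sum_j16^j\sum_vm(v)|c_j(v)|\le K+2$.

*Proof:* The function $c_j$ is nonnegative on $U_j$, nonpositive on $Z_j$, and zero elsewhere. Let $\kappa_j^+$ and $\kappa_j^-$ be the sums of $m|c_j|$ over $U_j$ and $Z_j$. By (3), $\kappa_j^-\le\kappa_j^+$.

Put $W=\sum_j2^jH_j$. If $16^i\le\rho(v)<16^{i+1}$, then $2^i\le W(v)\le2^{i+1}$. Consequently $\rho/W\ge4\cdot8^j$ on $U_j$, and $\rho/W\le2\cdot8^j$ on $Z_j\cap\{\rho>0\}$. Therefore
$$\sum_{v:\nu(v)>0}\nu(v)\Big(1-\frac{PW(v)}{W(v)}\Big)=\sum_j2^j\sum_{\rho>0}mc_j\frac\rho W\ge\sum_j16^j(4\kappa_j^+-2\kappa_j^-)\ge\sum_j16^j(\kappa_j^++\kappa_j^-).$$

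To bound the left side, define a new walk by $P'(v,u)=P(v,u)W(u)/PW(v)$ wherever $PW(v)>0$. On the support of $Q$,
$$\frac{P'(\gamma)}{P(\gamma)}=\frac{W(s)}{W(t)}\prod_{v\in\gamma,\,v\ne s}\frac{W(v)}{PW(v)} .$$
Since $\sum_\gamma P'(\gamma)\le1$, Jensen's inequality gives $\mathbb E_Q\ln(P'/P)\le\mathbb E_Q\ln(Q/P)\le K$. Also $\rho(t)=1$ and $\rho(s)\ge1$, so $W(t)\le2$ and $W(s)\ge1$. By $1-x\le\ln(1/x)$, the terms with $v\ne s$ sum to at most $K+\ln2$. The term of $s$ equals one. ■

Next we define a semidefinite program. Call the sampler $R=\operatorname{poly}(n/q)$ times, and let $\gamma_i$ be the successful outputs. Put $a_j=16^{j+2}$, and keep only the levels $j$ with $1/(4n^2)\le a_j\le16e^K$. Their weights sum to at most $\Lambda=18e^K$.

The variables are $z_i,y_v,b_{vj}\in[0,1]$, numbers $d(v)\ge0$, and a matrix $X$ indexed by the pairs $(v,j)$ such that $\Gamma=X-bb^{\mathsf T}$ is positive semidefinite. Write $\Gamma$ as the Gram matrix of vectors $\xi_{vj}$. Form the concatenations
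$$b_v=(\sqrt{a_j}\,b_{vj})_j,\qquad\xi_v=(\sqrt{a_j}\,\xi_{vj})_j,\qquad x_v=(b_v,\xi_v).$$
The inner products $\langle x_u,x_v\rangle=\sum_ja_jX_{uj,vj}$ are linear in $X$. With $D=512(K+2)$, the constraints are
$$\sum_iz_i\ge qR/2,\qquad\sum_{v\text{ paid}}y_v\le k,\qquad z_i\le y_v\ \text{ for paid }v\in\gamma_i, \tag{4}$$
$$|x_v|^2\le\Lambda\ \text{ for all }v,\qquad|b_v|^2\le y_v|x_v|^2\ \text{ for paid }v, \tag{5}$$
$$\sum_{i:\,v\in\gamma_i}z_i\le2qR\,m(v)|x_v|^2\ \text{ for all }v,\qquad\sum_vm(v)d(v)\le D, \tag{6}$$
$$\sum_uP(v,u)|x_u-x_a|^2\le|x_v-x_a|^2+d(v)\ \text{ for all nodes }a,v. \tag{7}$$
The last constraint in (5) is a second-order cone constraint, and the others are linear. As is customary, we suppress the exponentially small error made in solving semidefinite programs.

*Lemma 4:* With probability at least 0.9 over the samples, both of the following hold.

1) The program is feasible.
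2) Every family of the form $\{\gamma:\sum_{v\in\gamma}\ell(v)\le B\}$ has sample frequency within $q/40$ of its $\mu$-mass.

*Proof:* The families in 2) are halfspaces in $\mathbb R^n$ and have VC dimension at most $n+1$. Uniform convergence [21] gives 2).

For 1), let $y$ be the indicator of $I^*$, and set $b_{vj}=H_j(v)$ and $X=bb^{\mathsf T}$. Paid nodes outside $I^*$ have $\rho=0$ and hence $x_v=0$. So (5) holds. Set
$$d(v)=\sum_ja_j\big(P(H_j^2)(v)-H_j(v)^2+2|c_j(v)|\big).$$
Expanding the squares gives (7), because $0\le H_j(a)\le1$. The case $a=v$ shows that $d(v)\ge0$. By (3) applied to $H_j^2$, and by Lemma 3, $\sum_vm(v)d(v)\le D$.

Set $z_i=q/\mu(I^*)$ if $\gamma_i$ is inside $I^*\cup V_0$ and all its nodes have $\nu\ge1/(4n)$. Otherwise set $z_i=0$. Each call contributes at least $3q/4$ to $\sum z_i$ in expectation, and at most $q\nu(v)$ to the first sum in (6). If $\nu(v)\ge1/(4n)$, then the level with $\rho(v)<a_j\le16\rho(v)$ is kept and has $H_j(v)=1$. Hence $m(v)|x_v|^2\ge\nu(v)$. For other nodes, the first sum in (6) is zero. Hoeffding's inequality now gives (4) and (6). ■

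*Lemma 5:* If the program is feasible, then for each fixed $\eta>0$ we can find in polynomial time a feasible solution such that
$$\sum_{v\text{ paid}}\langle\xi_u,\xi_v\rangle^2\le2\Lambda\eta k\quad\text{for every }u. \tag{8}$$
The degree of the polynomial is $O(\lceil\Lambda/\eta\rceil)$.

*Proof:* Let $\mathcal K_0$ be the feasible set. Let $\mathcal K_{T+1}$ consist of the points $p\in\mathcal K_0$ with the following property. For every index $\alpha=(u,i)$, there are $p',p''\in\mathcal K_T$ such that
$$p=b_\alpha p'+(1-b_\alpha)p'',\qquad b_\alpha b'=X_\alpha ,$$
where $b'$ is the $b$-part of $p'$ and $X_\alpha$ is column $\alpha$ of $X$. These conditions are linear in the scaled points $b_\alpha p'$ and $(1-b_\alpha)p''$. So a point of $\mathcal K_T$, with all its decompositions, is described by a semidefinite program of size $(n/q)^{O(T)}$. We use it when the solution of Lemma 4 is feasible. That solution has $X=bb^{\mathsf T}$, so it lies in every $\mathcal K_T$. (Here and below, "feasible" refers to this event of Lemma 4.)

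Take $T=\lceil\Lambda/\eta\rceil$ and let $\Psi(b)=\sum_{v\text{ paid}}\sum_ja_jb_{vj}^2$. By (4) and (5), $\Psi\le\Lambda k$ on $\mathcal K_0$. Suppose that some column has $\Psi(\Gamma_\alpha)>\eta k$. Since $b_\alpha(b'-b)=\Gamma_\alpha$,
$$b_\alpha\Psi(b')+(1-b_\alpha)\Psi(b'')\ge\Psi(b)+b_\alpha\Psi(b'-b)>\Psi(b)+\eta k .$$
Move to whichever of $p',p''$ has larger $\Psi$. After fewer than $T$ moves, every column has $\Psi(\Gamma_\alpha)\le\eta k$. Finally, $\langle\xi_u,\xi_v\rangle=\sum_ja_j\Gamma_{uj,vj}$. Minkowski's inequality bounds the left side of (8) by $(\sum_j\sqrt{a_j})^2\eta k\le2\Lambda\eta k$. ■

Fix such a solution, and assume the conclusions of Lemma 4. Wherever the denominators are nonzero, define
$$r_v=|\xi_v|^2/|x_v|^2,\qquad e_v=\xi_v\otimes\xi_v/|\xi_v|^2 .$$
The $e_v$ are unit vectors with nonnegative inner products. By (5), $1-r_v\le y_v$ for paid $v$. Put $B=16D$, $B'=2B+K+5$, and $\sigma=e^{-B'}/8$. Let
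$$S=\{v\text{ paid}:\ y_v\ge q/4,\ |x_v|^2\ge\sigma\},\qquad\text{so that }|S|\le4k/q .$$

*Lemma 6:* There is a family $\mathcal G$ of paths inside $S\cup V_0$, of $\mu$-mass at least $q/20$, with the following property. For every $\gamma\in\mathcal G$ and every integer $i\ge1$, some nodes of $\gamma$ can be marked so that

1) the sum of $r_a$ over the marked nodes $a$ is $O(4^i(K+i))$;
2) every $v\in\gamma$ with $r_v>0$ has a marked node $a$ with $r_a\ge r_v/9$ and $|e_v-e_a|\le4\cdot2^{-i}$.

*Proof:* Put $\ell(v)=d(v)/|x_v|^2$. Call a path *cheap* if its nodes have $x_v\ne0$, its paid nodes have $y_v\ge q/4$, and $\sum_{v\in\gamma}\ell(v)\le B$.

The samples with $z_i\ge q/4$ meet the first two conditions, and their total $z$-weight is at least $qR/4$. By (6), those among them that fail the third have $z$-weight at most $2qRD/B=qR/8$. So at least $qR/8$ samples are cheap. Cheapness is a halfspace condition, since forbidden nodes can be given cost $B+1$. By Lemma 4, the cheap paths have mass at least $q/10$.

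Consider any rule that marks nodes as the walk reaches them, and always marks $t$ and $s$. For consecutive marks $a,a'$, take the factor $1+|x_{a'}-x_a|^2/|x_a|^2$. Let $\Pi(\gamma)$ be the product of these factors. We claim that, for $i\ge0$,
$$\mu\big(\gamma\text{ is cheap and }\ln\Pi(\gamma)>B'+i\big)\le qe^{-5-i}. \tag{9}$$
Indeed, (7) and $|x_v|^2\le2(|x_a|^2+|x_v-x_a|^2)$ give
$$\sum_uP(v,u)\big(|x_a|^2+|x_u-x_a|^2\big)\le e^{2\ell(v)}\big(|x_a|^2+|x_v-x_a|^2\big).$$
At each time, form the product as if the current node were marked, and multiply it by $e^{-2\ell(v)}$ for every earlier position $v$. Set it to zero once the walk stops or meets a zero vector. This is a nonnegative supermartingale starting at one, and marking the current node does not change it. A path counted in (9) drives it above $e^{K+5+i}$. The maximal inequality and $\mu(\gamma)\le eP(\gamma)$ prove (9).

For $i=0$, use the rule that marks the first node $v$ with $|x_v|^2<\sigma$. Constraints (4) and (6) give $|x_s|^2\ge1/4$. So if such a node exists, then $\Pi\ge|x_s|^2/(2|x_v|^2)>e^{B'}$.

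For $i\ge1$, use the rule that marks $v$ when $|x_v-x_a|>2^{-i}|\xi_a|$, where $a$ is the previous mark. Each factor, except possibly the last, is at least $1+4^{-i}r_a\ge\exp(4^{-i}r_a/2)$.

Let $\mathcal G$ consist of the cheap paths that avoid all these events (9). Its mass is at least $q/20$, and the case $i=0$ puts its paths inside $S\cup V_0$. For $i\ge1$ we get $\sum_ar_a\le2+2\cdot4^i(B'+i)$, which is 1).

For 2), let $a$ be the last mark at or before $v$. Then $|\xi_v-\xi_a|\le|x_v-x_a|\le2^{-i}|\xi_a|$. So $|\xi_v|\le\frac32|\xi_a|$ and $|x_v|\ge\frac12|x_a|$, which gives $r_v\le9r_a$. The normalized vectors $\xi_v/|\xi_v|$ and $\xi_a/|\xi_a|$ are within $2\cdot2^{-i}$ of each other. Taking tensor squares at most doubles this distance. ■

*Lemma 7:* Let $\theta\ge2$, let $\alpha$ be the standard Gaussian tail probability at $\theta$, and let $g$ be a standard Gaussian vector. Suppose that, for each $i\ge0$, a finite set $T$ of unit vectors is covered by $N_i$ balls of radius $2^{-i}/\theta$ centered at unit vectors. Then
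$$\Pr\Big[\max_{e\in T}\langle g,e\rangle\ge\theta\Big]=O\Big(\alpha\sum_{i\ge0}16^{-i}N_i\Big).$$

*Proof:* We may assume that each ball meets $T$. Link each center $a$ of level $i\ge1$ to a center $a'$ of level $i-1$ at distance $\Delta\le3\cdot2^{-i}/\theta$. Put $\theta_i=\theta-2^{-i/2}/\theta$. The Gaussian hazard rate at $x\ge0$ is at most $x+1$, so $\Pr[\langle g,a\rangle\ge\theta_i]\le e^2\alpha$.

If $\langle g,e\rangle\ge\theta$ for some $e\in T$, then for large $i$ a center of level $i$ has value at least $\theta_i$. Follow the links down. Either a center of level zero has value at least $\theta_0$, or some link has $\langle g,a\rangle\ge\theta_i$ and $\langle g,a'\rangle<\theta_{i-1}$.

In the latter case, write $a'=(1-\Delta^2/2)a+a^\perp$, where $a^\perp$ is orthogonal to $a$ and $|a^\perp|\le\Delta$. Then
$$\langle g,a^\perp\rangle\le-\big((\sqrt2-1)2^{-i/2}-4.5\cdot4^{-i}\big)/\theta .$$
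For large $i$, this is $\Omega(2^{i/2})$ standard deviations. The event thus has probability $O(16^{-i})$, independently of $\langle g,a\rangle$. A union bound finishes the proof. ■

Let $M=\lceil C_1q^{-4}\rceil$ for a large absolute constant $C_1$. Let $\theta$ have Gaussian tail probability $\alpha=2/M$.

**Algorithm 1: Path Rounding.**

1. Draw the samples, compute the solution of Lemma 5, and form $S$. If the lifted program is infeasible, return $\emptyset$.
2. Draw independent standard Gaussian vectors $g_0,\dots,g_M$.
3. Let $J$ consist of the nodes $v\in S$ that pass both tests:
   - (a) $\langle g_l,e_v\rangle<\theta$ for every $l$ with $\sqrt M<l\le Mr_v$;
   - (b) if $r_v>1/2$, then $\langle g_0,e_v\rangle\ge\theta$.
4. Return $J$ if $|J|\le(1+q)k$, and $\emptyset$ otherwise.

*Lemma 8:* There are $\eta$ and $p_0$, both at least $\exp(-O(K^2))$, such that each $\gamma\in\mathcal G$ is inside the union of $V_0$ and the output with probability at least $p_0$ over Steps 2–4.

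*Proof:* Fix $\gamma\in\mathcal G$. For $1\le l\le M$, let $T_l=\{e_v:v\in\gamma,\ r_v\ge l/M\}$. Let $p_l$ be the probability that $\langle g_l,e\rangle\ge\theta$ for some $e\in T_l$.

We first treat test (a). Choose $i_0$ with $4\theta\le2^{i_0}<8\theta$, and use Lemma 6 at scale $i+i_0$. The marks with $r_a\ge l/(9M)$ cover $T_l$ at radius $2^{-i}/\theta$. A mark $a$ is used for at most $9Mr_a$ values of $l$. Since $\theta^2\le2\ln M$ and $K\le\ln M$, Lemma 7 gives
$$\sum_{l=1}^Mp_l=O\Big(\alpha M\sum_{i\ge0}16^{-i}\,\theta^24^i(K+i+i_0)\Big)=O(\ln^2M).$$
The implied constant does not depend on $C_1$. The $p_l$ are nonincreasing, so $p_l\le1/2$ for $l>\sqrt M$ once $C_1$ is large. Hence all nodes of $\gamma$ pass (a) with probability at least $\exp(-2\sum_{l\ge1}p_l)=\exp(-O(K^2))$.

Next we treat test (b). Let $T=\{e_v:v\in\gamma,\ r_v>1/2\}$, and assume that it is nonempty. Let $\mathcal A$ be the set of vectors $g$ with $\langle g,e\rangle>-\theta$ for all $e\in T$. By symmetry, $\Pr[\mathcal A]\ge1-p_{\lfloor M/2\rfloor}\ge1/2$.

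Lemma 6 with $i=3$ splits $T$ into $N'=O(K)$ classes of diameter at most one. Inner products are at least $1/2$ within a class and nonnegative between classes. So the point $o$ of least norm in the convex hull of $T$ has $|o|^2\ge1/(2N')$. It also satisfies $\langle o,e\rangle\ge|o|^2$ for all $e\in T$. Put $u=2\theta o/|o|^2$. Every $g_0\in\mathcal A+u$ makes all nodes of $\gamma$ pass (b). Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives
$$\Pr[\mathcal A+u]\ge\Pr[\mathcal A]^2e^{-|u|^2}\ge\tfrac14e^{-8\theta^2N'}=\exp(-O(K^2)).$$
The two tests are independent. Thus $\gamma$ is inside $J\cup V_0$ with probability at least $2p_0$, for some $p_0=\exp(-O(K^2))$ that does not depend on $\eta$.

It remains to control $|J|$. If $r_v>1/2$, then $\Pr[v\in J]\le\alpha$. Otherwise $v$ faces at least $Mr_v-\sqrt M-1$ independent trials in (a), so
$$\Pr[v\in J]\le e^{-2r_v}+4/\sqrt M\le1-r_v+4/\sqrt M\le y_v+4/\sqrt M .$$
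Therefore $\mathbb E|J|\le k+16k/(q\sqrt M)\le(1+q/2)k$.

A node of $S$ whose membership in $J$ is random has $|\xi_v|^2\ge\sigma/M$. For two such nodes $v,v'$, the Hermite expansion bounds the covariance of their indicators by the Gaussian correlation
$$\langle e_v,e_{v'}\rangle\le(M/\sigma)^2\langle\xi_v,\xi_{v'}\rangle^2 .$$
By (8) and Chebyshev's inequality,
$$\Pr[|J|>(1+q)k]\le32\Lambda(M/\sigma)^2\eta/q^3 .$$
A choice of $\eta=\exp(-O(K^2))$ makes this at most $p_0$. ■

*Theorem 3:* Fix $q\in(0,1/2]$. In the TLT model, if $\mathrm{OPT}_k\ge q$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a set $J$ with
$$|J|\le(1+q)k\qquad\text{and}\qquad f(J)\ge\exp(-O(\ln^2(1/q))).$$

*Proof:* Let $V_0=\{s,t\}$. Sample by running the original backward walk, failing if it repeats a node or stops before $s$. Then $\mu(I)=f(I)$. When Lemma 4 holds, Lemmas 6 and 8 show that the output has expected value at least $p_*=p_0q/20$. So it has value at least $p_*/2$ with probability at least $p_*/2$. Repeat Steps 2–4 $O(1/p_*)$ times, estimate each value within $p_*/8$ by simulation, and return the best set. ■

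### B. Targeted Independent Cascade

In the TIC model the extra nodes can be removed. The reason is that a cascade rarely survives many random choices, whereas the backward walk can survive any number of them. From here on, $P$ denotes the original weights.

*Definition 2:* Put $\beta=q^2/32$ and $L=\lceil30/\beta^3\rceil$. At each node $v$, call one heaviest outgoing step *preferred*, and let $1-\delta(v)$ be its probability. If $v$ has no step, let $\delta(v)=1$. Delete one step from each cycle of preferred steps, which leaves a forest directed toward its roots.

The *depth* of $v$ is the sum of $\delta$ along the route from $v$ to its root, excluding the root. Now also delete each step whose ends have different values of $\lfloor\text{depth}/\beta\rfloor$. Call the resulting forest $\mathcal F$. A path is *short* if it splits into at most $L$ consecutive pieces, each of which follows $\mathcal F$.

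From any node, the walk follows $\mathcal F$ all the way to the root with probability at least $1-\beta$.

*Lemma 9:* With probability at least $1-3\beta$, every live path is short.

*Proof:* Explore the nodes reachable from $t$ by live steps, one at a time. Let $Y$ be the number of discovered but unexplored nodes. The number $Z$ of live steps leaving the current node $v$ has mean at most one. Each nonpreferred step has probability at most $1/2$, and $1-x\ge4^{-x}$ on $[0,1/2]$. So $\Pr[Z=0]\ge\delta(v)/4$. Moreover,
$$(1-\beta)^{Z-1}\ge1-\beta(Z-1)+\beta^2\mathbf 1[Z=0].$$
Since $Y$ increases by at most $Z-1$, the quantity
$$(1-\beta)^Y\prod_{v\text{ explored}}\big(1+\beta^2\delta(v)/4\big)^{-1}$$
is a submartingale. It starts at $1-\beta$ and never exceeds one. It ends at or below $1/2$ if the total $\Delta$ of $\delta$ over the explored nodes is at least $4/\beta^2$. Hence $\Pr[\Delta\ge4/\beta^2]\le2\beta$.

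Consider the nodes whose exploration begins while the running total is below $4/\beta^2$. In expectation, at most $4/\beta^2+1$ nonpreferred steps leaving them are live. So, with probability at least $1-3\beta$, we have $\Delta<4/\beta^2$ and at most $5/\beta^3$ nonpreferred live steps in the whole exploration.

In that event, a live path has at most $5/\beta^3+1$ runs of preferred steps. Each run contains at most one step deleted from a cycle. This gives at most $10/\beta^3+2$ runs in the first forest. A run whose depth falls by $x$ has at most $x/\beta+2$ pieces in $\mathcal F$. The total is at most $24/\beta^3+4\le L$. ■

Define $\mu$ by the following sampler. Draw the live steps. If there are between one and $2/q$ live paths, choose one uniformly, and output it if it is short. Backtracking with reachability tests lists paths with polynomial delay, so this takes polynomial time. Clearly $\mu(\gamma)\le w(\gamma)$. With $V_0=\{s,t\}$, we also have $\mu(I)\le h(I)$.

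*Lemma 10:* If $h(I)\ge q$, there is $I'\subseteq I$ with $\mu(I')\ge q^2/8$ such that $I'\cup\{s\}$ is closed under taking parents in $\mathcal F$.

*Proof:* The expected number of live paths is at most one, so it exceeds $2/q$ with probability at most $q/2$. With Lemma 9, this gives $\mu(I)\ge q^2/4-3\beta$.

Let $I'$ consist of the nodes of $I$ whose route to the root of $\mathcal F$ lies in $I\cup\{s\}$. After its first visit to $I\setminus I'$, the walk leaves $I\cup\{s\}$ with probability at least $1-\beta$. So the paths inside $I$ but not inside $I'$ have total $w$-mass at most $\beta$. Thus $\mu(I')\ge q^2/4-4\beta=q^2/8$. ■

Put $\varepsilon=1/(2L+2)\le q^2/8$ and $\beta'=\varepsilon^3/200$. Call the sampler polynomially many times. A node is *popular* if more than a $\beta'/2$ fraction of the calls return a path that meets its subtree in $\mathcal F$. Popular nodes are closed under taking parents. The other nodes are partitioned into maximal subtrees, which we call *groups*. With probability 0.99, each group is met by paths of $\mu$-mass at most $\beta'$.

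A piece of a path can meet a subtree only if it starts in that subtree. Hence a short path meets at most $L$ members of any family of disjoint subtrees. It follows that it meets at most $L$ groups. It also follows that the popular nodes form a union of at most $2L/\beta'$ routes to roots.

**Algorithm 2: Rounding Within the Budget.**

For every way of choosing a final segment, possibly empty, of each of these routes, do the following.

1. Let $V_0$ consist of $s$, $t$, and the chosen segments. Put $k'=k-|V_0\setminus\{s,t\}|$. If $k'<0$, skip this choice. If $k'=0$, record $V_0\setminus\{s,t\}$ and go to the next choice.
2. Restrict $\mu$ to the paths whose popular nodes all lie in $V_0$. Run Algorithm 1 with budget $k'$ and with $\varepsilon$ in place of $q$, obtaining $S$ and $J$.
3. Delete from $J$ all popular nodes, and all groups that contain more than $\varepsilon k'$ nodes of $S$.
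4. If $|J|>k'$, form $L+1$ disjoint bundles of groups, each containing between $\varepsilon k'$ and $2\varepsilon k'$ nodes of $J$. Delete a uniformly random bundle from $J$.
5. Record $(J\cup V_0)\setminus\{s,t\}$.

*Theorem 4:* Fix $q\in(0,1/2]$. In the TIC model, if $\mathrm{OPT}_k\ge q$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a set $J$ with
$$|J|\le k\qquad\text{and}\qquad h(J)\ge\exp(-O(\ln^2(1/q))).$$

*Proof:* There are at most $(n+1)^{2L/\beta'}$ choices. The bundles in Step 4 can be formed greedily, because each remaining group contains at most $\varepsilon k'$ nodes of $J$ and $2\varepsilon(L+1)k'=k'<|J|$. Since $|J|\le(1+\varepsilon)k'$, every recorded set has at most $k$ nodes.

Take $I'$ from Lemma 10, applied to an optimal set. By closure under parents, one choice makes $V_0\setminus\{s,t\}$ exactly the popular part of $I'$. For this choice, $I'$ has at most $k'$ paid nodes, and Step 2 keeps all the paths inside $I'$. If $k'=0$, then $I'$ itself is recorded.

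Otherwise, the promise of Definition 1 holds with $\varepsilon$ in place of $q$. With probability at least 0.9, we obtain a family $\mathcal G$ of mass at least $\varepsilon/20$. Each of its paths survives Step 2 with probability at least $p_0=\exp(-O(\ln^2(1/\varepsilon)))$.

Since $|S|\le4k'/\varepsilon$, Step 3 deletes at most $4/\varepsilon^2$ groups. The paths meeting them have mass at most $4\beta'/\varepsilon^2=\varepsilon/50$. Every short path misses at least one bundle, so it survives Step 4 with probability at least $1/(L+1)$. The recorded set therefore has expected value at least
$$\Big(\frac\varepsilon{20}-\frac\varepsilon{50}\Big)\frac{p_0}{L+1}=\exp(-O(\ln^2(1/q))).$$
Repeat the random rounding and select the best set by simulation, as in Theorem 3. ■

## V. Performance Analysis

This section compares the bounds with the methods of [1]. The comparison is theoretical, and we report no experiments.

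### A. The Best Possible Guarantee

*Corollary 1:* Assume SSEH and NP ⊄ BPP. Consider the constant probabilities that a randomized polynomial-time algorithm can guarantee when $\mathrm{OPT}_k\ge q$, with $q$ fixed.

1) In the TLT model with budget $k$, no positive constant can be guaranteed, for any $q<1$.
2) In the TIC model with budget $k$, the best guarantee is $\exp(-\Theta(\ln^2(1/q)))$ as $q\to0$.
3) In the TLT model with budget $(1+q)k$, the best guarantee has the same order as in 2).

*Proof:* Simulation estimates the value of any output within any constant additive error. An algorithm exceeding these bounds would therefore decide the gap problem of Theorem 1 or Theorem 2. Theorems 3 and 4 give the matching algorithms. ■

### B. The Sandwich Algorithms

The algorithms of [1] secure the probability $p$ of the best path, provided that this path fits in the budget. In the TLT model, this is essentially the best possible guarantee in terms of a constant $p$.

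*Corollary 2:* Assume SSEH and NP ⊄ BPP. Fix a rational $p\in(0,1)$ and $\zeta\in(0,1/5]$.

1) No randomized polynomial-time algorithm guarantees $f(I)>p+\zeta$ on all TLT instances that have a feasible path of probability $p$ and satisfy $\mathrm{OPT}_k\ge1-\zeta$.
2) Let $U\ge f$ be any nonnegative monotone submodular upper bound that is computable in polynomial time. Then some instance has $\mathrm{OPT}_k\le\zeta$ and $\max_{|I|\le k}U(I)\ge1/2$.

*Proof:* For 1), take the instances of Theorem 1 with $\zeta/2$. Scale the steps leaving $t$ by $1-p$, and add a step from $t$ to $s$ of probability $p$. The objective becomes $p+(1-p)f$. Its optimum is at least $1-\zeta$ in the Yes case and at most $p+\zeta/2$ in the No case.

For 2), the greedy algorithm [3] finds a $U$-value of at least $(1-1/e)(1-\zeta)>1/2$ on every Yes instance of Theorem 1. If the claim failed, it would find a value below $1/2$ on every No instance. ■

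In the TIC model, Theorem 4 gives a guarantee that greedy extension of a path cannot. Let $k$ be even. Let $t$ step into each of $k/2$ disjoint two-node paths with probability $1/k$, and into each of $k$ one-node paths with probability $1/k^2$. All other steps have probability one. The optimum is at least $1-e^{-1/2}$. With exact marginal gains, the algorithms of [1] take one two-node path and then only one-node paths. Their value is at most $2/k$.

## VI. Conclusion and Future Work

Under SSEH and NP ⊄ BPP, we have determined how much of a constant activation probability can be recovered in polynomial time on networks with incoming weights summing to at most one. The answer is $\exp(-\Theta(\ln^2(1/q)))$ for the TIC model as $q\to0$. For the TLT model no constant can be recovered, although a small increase in the budget restores the same rate.

Our algorithms locate this boundary but are not practical, since the degree of their running time is $\exp(O(\ln^2(1/q)))$. It remains open whether the same guarantee can be reached in time polynomial in both $n$ and $1/q$, and whether the lower bounds hold without SSEH.
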